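\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\TT{\mathcal{T}}
\def\eps{\varepsilon}
\def\dd{\mathop{}\!d}
\def\half{\tfrac12}
\def\abs#1{\lvert#1\rvert}
\def\ip#1#2{\langle#1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Si}{Si}

\begin{document}

\title[Least time along a convex gradient flow]
{Least time along a convex gradient flow,\\ with and without tolerance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  How long does it take, at unit speed, to follow within distance $\eps$
  a gradient trajectory of diameter one of a convex risk on $\R^n$? For
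  $\eps=0$ this is the classical problem of the length of such
  trajectories. We find the exact order of the worst case, with no
  polynomial factor: it lies between $2^{n-1}$ and $2^{n+5}$. For
  $\eps>0$ the exponential disappears. Time $4n/\eps$ always suffices,
  and in large dimension this is optimal up to a factor
  $\log^3(1/\eps)$. The reason is a dimension-free inequality: in any
  Hilbert space, each coordinate of the trajectory makes at most
  $2/\delta^2$ jumps of size $\delta$, and the order is sharp. The
  underlying estimates hold for all self-contracted curves and
  sequences; the lower bounds come from smooth, strongly convex risks.
\end{abstract}

\maketitle

\section{Introduction}

On the quadratic risk $E(w)=\half\sum_{i=1}^n\lambda_iw_i^2$,
$\lambda_i>0$, every coordinate of the gradient flow
$\dot w=-\nabla E(w)$ is monotone, so the path to the minimum is at most
$\sqrt n$ times longer than the straight one. Betti, Gori, Melacci and
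Zhao \cite{BGMZ} consider the dynamics
\begin{equation}\label{eq:dynamics}
  \dot w=-\,\frac{u(E(w))}{\abs{\nabla E(w)}^2}\,\nabla E(w)\,,
\end{equation}
which traces the path of gradient flow and brings the risk from $e_0$ to
zero in time $\int_0^{e_0}\dd e/u(e)$. They solve a regularized
least-time problem for the schedule $u$, and their optimal time depends
neither on the shape of $E$ nor on $n$. The difficulty of the landscape
has moved into the speed of the weights. If we require
$\abs{\dot w}\le1$, the best schedule is $u=\abs{\nabla E}$ along the
path, and the least time is the length of the path. In this paper we
determine how large this time can be on convex landscapes, and how much
is saved when the path has to be followed only approximately.

Let $E\colon\R^n\to[0,+\infty)$ be convex and $C^1$, with $\min E=0$.
Each gradient trajectory converges to a minimizer, so we regard it as a
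continuous curve $w$ on $[0,+\infty]$. Its diameter lies between $R$ and
$2R$, where $R$ is the distance from $w(0)$ to the set of minimizers. For
a continuous curve $w$ and $\eps\ge0$, the \emph{least time with
tolerance $\eps$} is
\[
  T_\eps(w)=\inf\bigl\{\operatorname{length}(z):\ z\hbox{ continuous},\
  \abs{z(t)-w(t)}\le\eps\hbox{ for all }t\bigr\}\,.
\]
It does not depend on the parametrization, and $T_0(w)$ is the length of
$w$. We write $\TT_n(\eps)$ for the supremum of $T_\eps(w)$ over all
such risks on $\R^n$ and all their gradient trajectories of diameter at
most $1$.

Convexity enters through one relation. For $s\le t$,
\begin{equation}\label{eq:approach}
  \ip{\dot w(s)}{w(t)-w(s)}\ge E(w(s))-E(w(t))\ge0\,,
\end{equation}
so the trajectory approaches each of its later points:
\begin{equation}\label{eq:sc}
  \abs{w(t_2)-w(t_3)}\le\abs{w(t_1)-w(t_3)}
  \qquad\hbox{for }t_1\le t_2\le t_3\,.
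\end{equation}
A map on an ordered set of times, continuous or not, that satisfies
\eqref{eq:sc} is called \emph{self-contracted} \cite{DLS}.

Manselli and Pucci \cite{MP} bounded the length of steepest descent
curves by means of the mean width of their convex hull, which gives
$\TT_n(0)\le n^{O(n)}$. See \cite{DDDL} for general self-contracted
curves, \cite{LMV} for the role of the orthant in dimension three, and
\cite{GBR} for the question in machine learning. The best bounds known to
us were announced informally by Bubeck \cite{Bub}, who reports on work
with Angel, Merch\'an and Nazarov: the longest self-contracted curves
have length between about $2^n$ and about $2.29^n$. In particular, we do
not claim the growth rate of the lower bound in (a) below. For small
$\eps>0$ we know of no earlier upper bound that is subexponential in $n$.

\begin{theorem}\label{thm:main}
  There is a universal constant $c>0$ such that, for every $n\ge1$:
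  \begin{itemize}
  \item[\textup{(a)}] $2^{n-1}\le\TT_n(0)\le2^{n+5}$, and $\TT_n(0)/2^n$
    is nondecreasing in $n$, hence convergent;
  \item[\textup{(b)}] $\TT_n(\eps)\le4n/\eps$ for every $\eps>0$, and
    \[
      \TT_n(\eps)\ge\frac{c\,n}{\eps\log^3(1/\eps)}
      \qquad\hbox{if }0<\eps\le c\hbox{ and }\log^3(1/\eps)\le c\,n\,.
    \]
  \end{itemize}
  The lower bounds remain true if only $C^\infty$ strongly convex risks
  are allowed.
\end{theorem}

The upper bounds are consequences of the following estimates, the first
of which does not involve the dimension.

\begin{theorem}\label{thm:increments}
  Let $w$ be a self-contracted map of diameter $D<\infty$ with values in
  a real Hilbert space $H$. Let $s_1<t_1\le s_2<t_2\le\dots\le s_N<t_N$
  be times, and put $d_i=w(t_i)-w(s_i)$. Then, for every unit vector $v$,
  \begin{equation}\label{eq:weak}
    \sum_{i=1}^N\abs{\ip v{d_i}}\le\sqrt{2N}\,D\,.
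  \end{equation}
  If $H=\R^n$, then
  \begin{equation}\label{eq:strong}
    \sum_{i=1}^N\abs{d_i}\le\min\bigl\{\sqrt{2nN},\,2^{n+5}\bigr\}\,D\,.
  \end{equation}
\end{theorem}

\begin{corollary}[jumps]\label{cor:jumps}
  In the same setting, $\ip vw$ changes by at least $\delta$ on at most
  $2D^2/\delta^2$ nonoverlapping time intervals. The order of this bound
  as $\delta/D\to0$ cannot be improved, even for $C^\infty$ strongly
  convex risks on Euclidean spaces.
\end{corollary}

In a Hilbert space the gradient flow of a convex function with a minimum
converges weakly (Bruck \cite{Bruck}), but not always strongly (Baillon
\cite{Baillon}). Corollary~\ref{cor:jumps} makes the weak convergence
quantitative, with the exponent familiar from the oscillation of
martingales \cite{Lep}.

\begin{corollary}[the critical exponent]\label{cor:variation}
  Let $V_p(n)$ be the supremum of $\sum\abs{d_i}^p$ over the
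  trajectories in the definition of $\TT_n$ and over all choices of
  times. For $p>2$ we have $c_p\,n\le V_p(n)\le\frac{2p}{p-2}\,n$, with
  $c_p>0$. For $1\le p<2$, $V_p(n)$ grows faster than every power of $n$.
\end{corollary}

Section~\ref{sec:extremals} constructs the slow trajectories: first as
curves, then as gradient trajectories. Section~\ref{sec:proof} proves the
upper bounds. The polynomial ones come from the Gram matrix of the
increments. The exponential one needs two ingredients: a sharp lower
bound for solid angles, and a bounded potential that replaces the mean
width. Section~\ref{sec:consistency} compares the results with
\cite{BGMZ} and \cite{MP}.

\section{The extremals: cycloids and rough helices}\label{sec:extremals}

Call a $C^\infty$ curve $\gamma$ on a compact interval \emph{strict} if
$\gamma'\ne0$ and
\begin{equation}\label{eq:strict}
  \ip{\gamma'(s)}{\gamma(t)-\gamma(s)}>0\qquad\hbox{for }s<t\,.
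\end{equation}
We build two families of strict curves, and then show that every strict
curve is the path of a gradient flow.

\subsection{Doubling the length}

In the plane, the limiting case of \eqref{eq:strict} occurs when each
normal line touches a later part of the curve, that is, when each arc is
an involute of a later one. The involute of a cycloid is a congruent
cycloid, which suggests a zigzag made of half arches. Accordingly, define
a continuous function $p\colon\R\to[0,\pi/2]$ of period $2$ by
\[
  p(\sin^2\phi)=\phi+\sin\phi\cos\phi\quad(0\le\phi\le\pi/2)\,,\qquad
  p(t+1)=\frac\pi2-p(t)\,.
\]
It is smooth away from the integers. On $(0,1)$ we have $p'=\cot\phi$, so
$p$ is concave there and $\sqrt{1+p'(t)^2}=t^{-1/2}$. Hence
$\sqrt{1+p'^2}$ has mean value $2$.

\begin{lemma}\label{lem:cycloid}
  If $s<t$ and $s$ is not an integer, then
  $p'(s)\,(p(t)-p(s))\ge-(t-s)$.
\end{lemma}

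\begin{proof}
  By symmetry we may take $s=\sin^2\phi\in(0,1)$. We must show that
  $f(t):=p(t)+t\tan\phi$ is at least $f(s)$ for $t>s$. On $[s,1]$ the
  function $f$ increases. On $[1,2]$ it is convex, with minimum at
  $t_0=1+\cos^2\phi$. There $p(t_0)=\phi-\sin\phi\cos\phi$, so
  \[
    f(t_0)-f(s)=-2\sin\phi\cos\phi+2\cos^2\phi\,\tan\phi=0\,.
  \]
  Finally, $f(t)\ge f(2)$ for $t\ge2$, because $p\ge0=p(2)$.
\end{proof}

\begin{proposition}\label{prop:double}
  Let $\gamma$ be a strict curve of length $\ell$ in $\R^n$. There are
  strict curves in $\R^{n+1}$, as close as we wish to $(\gamma,0)$ in the
  uniform norm, whose length is as close as we wish to $2\ell$.
\end{proposition}

\begin{proof}
  Let $\chi\in C^\infty([0,\pi/2])$ be constant near each endpoint, with
  $0\le\chi'\le\mu<1$. Then $P=\chi\circ p$ is smooth and periodic. By
  Lemma~\ref{lem:cycloid} and the mean value theorem for $\chi$,
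  \[
    P'(s)\,(P(t)-P(s))\ge-\mu^2(t-s)\qquad\hbox{for all }s<t\,.
  \]
  By dominated convergence we can choose $\chi$ so that the mean value
  $M$ of $\sqrt{1+P'^2}$ is arbitrarily close to $2$.

  Parametrize $\gamma$ by arc length and put
  $\Gamma(t)=(\gamma(t),\delta P(t/\delta))$. As $\delta\to0$, this curve
  tends to $(\gamma,0)$ and its length tends to $M\ell$. Moreover
  \[
    \frac{\ip{\Gamma'(s)}{\Gamma(t)-\Gamma(s)}}{t-s}
    =\frac{\ip{\gamma'(s)}{\gamma(t)-\gamma(s)}}{t-s}
    +P'(s/\delta)\,\frac{P(t/\delta)-P(s/\delta)}{(t-s)/\delta}\,.
  \]
  The first term on the right extends to a positive continuous function
  on $\{s\le t\}$, equal to $1$ on the diagonal. So it has a positive
  minimum, and it exceeds $\mu^2$ when $t-s\le\eta$, for some $\eta>0$.
  The second term is always at least $-\mu^2$, and it is
  $O(\delta/\eta)$ when $t-s\ge\eta$. Thus $\Gamma$ is strict for small
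  $\delta$.
\end{proof}

\subsection{Many steps of a given size}

The oscillations just produced are too small to be seen at a fixed
tolerance. For part (b) of Theorem~\ref{thm:main} we use a helix that
moves by about $\sqrt\tau$ in time $\tau$, in the manner of the screw
lines of von Neumann and Schoenberg \cite{NS}. To keep its dimension low
we sample the frequencies at random, as in Maurey's empirical method.

\begin{lemma}\label{lem:sines}
  Let $K\ge2$, $\Lambda=\log(10K)$ and $m=\lceil600\Lambda^3\rceil$.
  There are $\omega_0,\dots,\omega_m\in(0,K]$ and $b_0,\dots,b_m>0$, with
  $\omega_0=K$, $b_0=1/4$ and $\sum b_j/\omega_j\le21$, such that
  $S(\tau)=\sum b_j\sin\omega_j\tau$ satisfies $S\ge0$ on $[0,1/K]$ and
  $S\ge1/4$ on $[1/K,2]$.
\end{lemma}

\begin{proof}
  For $1\le j\le m$ let $b_j=\Lambda/m$, and draw the $\omega_j$
  independently with density $1/(\Lambda\omega)$ on $[1/10,K]$. Let $S_1$
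  be the sum of these $m$ terms. The sine integral satisfies
  $\Si(x)\le x$ for $x\ge0$ and $\Si(x)\ge0.9$ for $x\ge1$. So for
  $1/K\le\tau\le2$
  \[
    \EE S_1(\tau)=\Si(K\tau)-\Si(\tau/10)\ge0.7\,,
  \]
  and Hoeffding's inequality gives
  $\PP(S_1(\tau)<0.6)\le\exp(-m/(200\Lambda^2))\le\exp(-3\Lambda)$.
  Apply this on a $1/(10\Lambda K)$-net of $[1/K,2]$ with at most
  $20\Lambda K$ points. Since $\abs{S_1'}\le\Lambda K$, we have
  $S_1\ge1/2$ on the whole interval, except with probability at most
  $2\Lambda\exp(-2\Lambda)<1/2$. Also, $\sum_{j\ge1}b_j/\omega_j$ has
  expectation at most $10$, so it is at most $20$ with probability at
  least $1/2$. Fix an outcome with both properties and add the term
  $j=0$. On $[0,1/K]$ every term is nonnegative.
\end{proof}

\begin{proposition}\label{prop:helix}
  Let $K$ and $m$ be as above, and let $q\ge1$ be an integer. There is a
  strict curve $\gamma$ on $[0,q]$, of diameter at most $1$, in dimension
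  $(q+1)(2m+3)+1$, with the following properties.
  \begin{itemize}
  \item[\textup{(a)}] $\abs{\gamma(t+2/K)-\gamma(t)}^2\ge1/(336K)$ for
    $0\le t\le q-2/K$.
  \item[\textup{(b)}] If $q=1$, there is a unit vector $v$ such that
    $\ip v\gamma$ changes by at least $(336K)^{-1/2}$ between any two
    consecutive multiples of $\pi/K$ in $[0,1]$.
  \end{itemize}
\end{proposition}

\begin{proof}
  \emph{The helix.} Put $\rho_j^2=b_j/(42\omega_j)$, so that
  $\sum\rho_j^2\le\half$. Let $\sigma(t)\in\R^{2m+3}$ have the coordinates
  $\rho_j\cos\omega_jt$ and $\rho_j\sin\omega_jt$, and one constant
  coordinate that makes $\abs\sigma=1$. Then
  $\ip{\sigma(s)}{\sigma(t)}=r(t-s)$, where
  \[
    r(\tau)=1-\sum_j\rho_j^2\,(1-\cos\omega_j\tau)\ge0\,,\qquad r'=-S/42\,.
  \]
  So $r$ is nonincreasing on $[0,2]$, and $1-r(2/K)\ge1/(168K)$.

  \emph{The chain of arcs.} Let $f_0,\dots,f_q$ be an orthonormal basis
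  of $\R^{q+1}$. Take $\vartheta$ smooth and nondecreasing on $[0,1]$,
  equal to $0$ near $0$ and to $\pi/2$ near $1$, and put
  \begin{equation}\label{eq:arcs}
    \alpha(j+\tau)=\cos\vartheta(\tau)\,f_j+\sin\vartheta(\tau)\,f_{j+1}\,,
    \qquad0\le j<q\,,\quad0\le\tau\le1\,.
  \end{equation}
  For $t=j+\tau$, the product $A(s,t)=\ip{\alpha(s)}{\alpha(t)}$ equals
  $0$ for $s\le j-1$, equals $\sin\vartheta(s-j+1)\cos\vartheta(\tau)$
  for $j-1\le s\le j$, and equals $\cos(\vartheta(\tau)-\vartheta(s-j))$
  for $j\le s\le t$. Thus it is nonnegative, nondecreasing in $s\le t$,
  and zero when $t-s\ge2$.

  \emph{Their product.} Let
  $\gamma(t)=\half\bigl(\alpha(t)\otimes\sigma(t),\,t/q\bigr)$. For
  $s<t$,
  \[
    4\abs{\gamma(t)-\gamma(s)}^2=2-2A(s,t)\,r(t-s)+(t-s)^2/q^2\,.
  \]
  The right-hand side is at most $3$, and its derivative in $s$ is
  negative, which is \eqref{eq:strict}. It is also at least $2-2r(t-s)$,
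  which gives (a). For (b), let $v$ be the tensor product of
  $(f_0+f_1)/\sqrt2$ with the direction of the coordinate
  $\rho_0\cos Kt$. Then
  $\ip v{\gamma(t)}=\rho_0(\cos\vartheta(t)+\sin\vartheta(t))\cos(Kt)/(2\sqrt2)$,
  where $\cos\vartheta+\sin\vartheta\ge1$ and $\rho_0^2=1/(168K)$.
\end{proof}

\subsection{From curves to risks}

Durand-Cartagena and Lemenant \cite{DL} showed that curves satisfying
\eqref{eq:strict} are gradient paths of $C^1$ convex functions. We need a
smooth and strongly convex version. Its last step is a gluing device of
Ghomi \cite{Ghomi}.

\begin{proposition}\label{prop:realize}
  For every strict curve $\gamma$ there is a $C^\infty$ strongly convex
  risk $E$, with minimum $0$ at the last point of $\gamma$, whose gradient
  trajectory from the first point is a reparametrization of $\gamma$.
\end{proposition}

\begin{proof}
  Write $f[x,y]=f(x)-f(y)-\ip{\nabla f(y)}{x-y}$.

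  \emph{The risk along the curve.} Let $\beta(r)$, $0\le r\le\ell$, be
  the curve parametrized by arc length from its last point. By
  compactness and Taylor's formula there are $a,b>0$ such that
  \[
    \ip{\beta'(r)}{\beta(r)-\beta(r-h)}\ge\max\{ah,\,h-bh^2\}
    \qquad(0\le h\le r)\,.
  \]
  In particular $\beta$ is injective, and it extends to a smooth unit
  speed embedding of a slightly larger open interval. Put
  $e(r)=\cosh(kr)-1$ and
  \[
    B(\rho,r)=e(\rho)-e(r)+e'(r)\ip{\beta'(r)}{\beta(r)-\beta(\rho)}\,.
  \]
  We claim that $B\ge(\rho-r)^2$ on $[0,\ell]^2$ when $k$ is large. If
  $\rho\ge r$, then
  $B\ge e(\rho)-e(r)-e'(r)(\rho-r)\ge\half k^2(\rho-r)^2$. Now let
  $h=r-\rho>0$. If $kh\le2/a$, then
  \[
    B\ge\half k^2h^2\cosh(k\rho)-bkh^2\sinh(kr)
    \ge kh^2\cosh(kr)\bigl(\half k\exp(-2/a)-b\bigr)\,.
  \]
  If $kh>2/a$, then $B\ge2\sinh(kr)-e(r)\ge\sinh(kr)\ge kh$. This proves
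  the claim.

  Since $B$ and $\partial_\rho B$ vanish on the diagonal,
  $B/(\rho-r)^2$ extends continuously to it. Hence
  $B\ge\half(\rho-r)^2$ on $J^2$, for a compact interval $J$ containing
  $[0,\ell]$ in its interior. Let $Z=\beta(J)$ and
  $Z_0=\beta([0,\ell])$. Extending $e$ constantly along the normal discs
  of a tubular neighbourhood, and cutting off, we get
  $g\in C_c^\infty(\R^n)$ with $g\circ\beta=e$ and
  $(\nabla g)\circ\beta=e'\beta'$ on $J$. Thus
  $g[z',z]\ge\half\abs{z'-z}^2$ for $z,z'\in Z$.

  \emph{The risk near the curve.} Let $L$ be a Lipschitz constant of
  $\nabla g$, let $d$ be the distance from $Z$, and put $f=g+Md^2$ with
  $M=L^2+L/2+1/4$. If $z\in Z$, and $z'\in Z$ is nearest to $x\in\R^n$,
  then
  \begin{align*}
    f[x,z]&=g[z',z]+\ip{\nabla g(z')-\nabla g(z)}{x-z'}+g[x,z']+Md(x)^2\\
    &\ge\tfrac14\bigl(\abs{z'-z}^2+d(x)^2\bigr)\ge\tfrac18\abs{x-z}^2\,.
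  \end{align*}
  The function $f$ is smooth near $Z_0$, so $\nabla^2f\ge\frac14I$ on
  $Z_0$, and $\nabla^2f\ge\frac18I$ within some distance $2r_0$ of $Z_0$.
  Let $U$ be the open $\eta$-neighbourhood of $Z_0$, with $\eta<r_0$. If
  $\eta$ is small,
  \begin{equation}\label{eq:support}
    f[x,y]\ge\tfrac1{16}\abs{x-y}^2\qquad\hbox{for }y\in U,\ x\in\R^n\,.
  \end{equation}
  For $\abs{x-y}\le r_0$ this follows from the bound on the Hessian. For
  $\abs{x-y}>r_0$ it follows from
  $f[x,y]\ge f[x,z]-O(\eta)(1+\abs{x-y})$, where $z\in Z_0$ is nearest
  to $y$.

  \emph{The global risk.} Define
  \[
    E_0(x)=\sup_{y\in U}\bigl\{f(y)+\ip{\nabla f(y)}{x-y}
    +\tfrac1{16}\abs{x-y}^2\bigr\}\,.
  \]
  By \eqref{eq:support}, $E_0\le f$ with equality on $U$; and
  $E_0-\frac1{16}\abs x^2$ is convex. Let $E_\delta$ be a mollification
  of $E_0$, let $\zeta\in C_c^\infty(U)$ equal $1$ near $Z_0$, and set
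  $E=\zeta E_0+(1-\zeta)E_\delta$. We have
  $\nabla^2E_\delta\ge\frac18I$, and $E-E_\delta\to0$ in $C^2$ as
  $\delta\to0$. So $E$ is smooth and strongly convex for small $\delta$.
  Since $\nabla E(\beta(r))=e'(r)\beta'(r)$, its minimum is
  $E(\beta(0))=0$, and its trajectory from $\beta(\ell)$ is
  $\beta(r(t))$, where $\dot r=-e'(r)$.
\end{proof}

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:increments}}
\label{sec:proof}

For Theorem~\ref{thm:increments} we may rescale, and keep only the times
$s_i$ and $t_i$. So we fix a self-contracted sequence $x_0,\dots,x_M$ of
diameter at most $1$ and put $\Delta_k=x_k-x_{k-1}$. The $d_i$ are the
vectors $\Delta_k$ with $k$ in a set $I$ of $N$ indices.

\subsection{The Gram matrix of the increments}\label{sub:gram}

Although the increments can have exponentially large total length, each
of them is almost orthogonal to most of the earlier ones.

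\begin{lemma}\label{lem:gram}
  For every $k$, we have
  $\abs{\Delta_k}^2+2\sum_{j<k}\abs{\ip{\Delta_j}{\Delta_k}}\le2$.
\end{lemma}

\begin{proof}
  Put $\delta_j(y)=\abs{y-x_{j-1}}^2-\abs{y-x_j}^2$. This is an affine
  function of $y$ with gradient $2\Delta_j$, so
  $2\ip{\Delta_j}{\Delta_k}=\delta_j(x_k)-\delta_j(x_{k-1})$. For $j<k$
  both terms are nonnegative by \eqref{eq:sc}. We bound the absolute
  value of their difference by their sum, and the sums telescope:
  \[
    2\sum_{j<k}\abs{\ip{\Delta_j}{\Delta_k}}
    \le\abs{x_k-x_0}^2-\abs{\Delta_k}^2+\abs{x_{k-1}-x_0}^2\,.\qedhere
  \]
\end{proof}

Summing over $k\in I$ gives
\begin{equation}\label{eq:gram}
  \sum_{j,k\in I}\abs{\ip{\Delta_j}{\Delta_k}}\le2N\,.
\end{equation}
Hence $\abs{\sum_{k\in I}\pm\Delta_k}^2\le2N$ for all choices of signs.
Taking the signs of the numbers $\ip v{\Delta_k}$, we obtain
\eqref{eq:weak}.

In $\R^n$, consider the symmetric matrix
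$Q=\sum_{k\in I}\Delta_k\Delta_k^{\top}/\abs{\Delta_k}$, with zero
increments omitted. By the Cauchy--Schwarz inequality and
\eqref{eq:gram},
\[
  \Bigl(\sum_{k\in I}\abs{\Delta_k}\Bigr)^2=(\tr Q)^2\le n\tr(Q^2)
  =n\sum_{j,k\in I}\frac{\ip{\Delta_j}{\Delta_k}^2}{\abs{\Delta_j}\abs{\Delta_k}}
  \le2nN\,.
\]
This is the first bound in \eqref{eq:strong}.

\subsection{Acute sets}\label{sub:acute}

Call $A\subset\R^n$ \emph{acute} if $\ip a{a'}\ge0$ for all $a,a'\in A$.
From now on $G$ is a standard Gaussian vector in $\R^n$.

\begin{proposition}\label{prop:acute}
  If $A\subset\R^n$ is acute and
  $C=\{x:\ip xa\ge0\hbox{ for all }a\in A\}$, then
  $\PP(G\in C)\ge2^{-n}$.
\end{proposition}

An orthonormal basis gives equality. For self-dual cones the statement
was conjectured by Bezdek \cite[Conjecture~1.6]{Bez}. A bound with base
about $2.32$ in place of $2$ was announced by Nazarov and is proved in
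\cite[Section~6]{HPS}. We compare two independent Gaussian vectors with
two equal ones, and control the passage from one case to the other with a
Hamiltonian flow.

\begin{proof}
  We may assume that $A$ contains a nonzero vector. The convex cone $C$
  contains $A$ and $A^\perp$, so it has interior points and
  $\PP(G\in C)>0$.

  \emph{A soft wall.} Let $(\nu_j)_{j\ge1}$ be a dense sequence in
  $\{a/\abs a:a\in A,\ a\ne0\}$. For $k>0$ put
  \[
    U(x)=k\sum_j2^{-j}\max\{0,-\ip x{\nu_j}\}^3\,,\qquad F=-\nabla U\,.
  \]
  Then $U$ is $C^2$, nonnegative, and zero exactly on $C$. The vector
  $F(x)$ is a nonnegative combination of the $\nu_j$, and
  $\ip{F(x)}x=-3U(x)$. Therefore
  \begin{equation}\label{eq:force}
    \ip{F(x)}{F(y)}\ge0\,,\qquad\ip{F(x)}x\le0\qquad\hbox{for all }x,y\,.
  \end{equation}

  \emph{The flow.} Fix $\theta\in(0,\pi)$. In this proof only, write
  $c=\cos\theta$ and $s=\sin\theta$. Let
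  \[
    H_0(x,y)=\half\abs x^2+\half\abs y^2+c\ip xy\,,\qquad
    H_k=H_0+U(x)+U(y)\,,
  \]
  and consider
  \[
    s\dot x=\nabla_yH_k=y+cx-F(y)\,,\qquad
    s\dot y=-\nabla_xH_k=-x-cy+F(x)\,.
  \]
  The field is $C^1$ and $H_k$ has compact sublevel sets, so the flow is
  global. It preserves $H_k$ and Lebesgue measure, hence also the
  probability measure $\mu_k$ with density proportional to $\exp(-H_k)$.

  \emph{An inequality along each orbit.} For $0\le t\le\theta$ put
  \[
    \xi(t)=\sin(\theta-t)\,x(t)-\sin t\;y(t)\,.
  \]
  On differentiating, the terms linear in $x$ and $y$ cancel, and
  $\dot\xi=-\alpha-\beta$ with
  \[
    \alpha(t)=\frac{\sin(\theta-t)}s\,F(y(t))\,,\qquad
    \beta(t)=\frac{\sin t}s\,F(x(t))\,.
  \]
  Thus $\xi(t)=\xi(\theta)+\int_t^\theta\alpha+\int_t^\theta\beta$, and
  $\ip{\alpha(t')}{\beta(t)}\ge0$ by \eqref{eq:force}. With
  $B=\int_0^\theta\beta$ we get
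  \[
    \int_0^\theta\ip\xi\beta\dd t\ge\ip{\xi(\theta)}B+\half\abs B^2
    \ge-\half\abs{\xi(\theta)}^2=-\half s^2\abs{y(\theta)}^2\,.
  \]
  The second part of \eqref{eq:force} gives
  $\ip\xi\beta\le-s^{-1}\sin^2t\,\ip y{F(x)}$. Hence
  \begin{equation}\label{eq:orbit}
    2\int_0^\theta\sin^2t\;\ip{y(t)}{F(x(t))}\dd t\le s^3\abs{y(\theta)}^2\,.
  \end{equation}

  \emph{Averaging.} Let $m$ and $q$ be the means of $\ip xy$ and
  $\abs y^2$ under $\mu_k$. Integration by parts in $x$ shows that
  $\ip y{\nabla_xH_k}$ has mean zero, so $\ip y{F(x)}$ has mean $m+cq$.
  All these functions grow polynomially, while $\mu_k$ has Gaussian
  tails. Since $\mu_k$ is invariant and
  $2\int_0^\theta\sin^2t\dd t=\theta-sc$, the mean of \eqref{eq:orbit} is
  $(\theta-sc)(m+cq)\le s^3q$, that is,
  \[
    (\theta-sc)\,m\le(s-c\theta)\,q\,.
  \]
  Let $k\to\infty$. By dominated convergence the same inequality holds
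  for the means under the probability density proportional to
  $\exp(-H_0)$ on $C\times C$. For these means $q+cm=n$, as we see by
  differentiating at $\lambda=1$ the constant function
  $\lambda^n\int_{C\times C}\exp(-H_0(x,\lambda y))\dd x\dd y$.
  Eliminating $q$,
  \begin{equation}\label{eq:m}
    \theta s^2m\le n\,(s-c\theta)\,.
  \end{equation}

  \emph{Integration in $\theta$.} Let
  $P(\theta)=(s/2\pi)^n\int_{C\times C}\exp(-H_0)$. Because $C$ is a
  cone, $P(\theta)$ is the probability that two standard Gaussian vectors
  with correlation $-\cos\theta$ both lie in $C$. By \eqref{eq:m},
  \[
    \frac{P'(\theta)}{P(\theta)}=\frac{nc}s+sm\le\frac n\theta\,.
  \]
  Now $P(\pi/2)=\PP(G\in C)^2$, and $P(\theta)\to\PP(G\in C)$ as
  $\theta\to\pi$. Integrating from $\pi/2$ to $\pi$ gives
  $\PP(G\in C)\le2^n\,\PP(G\in C)^2$.
\end{proof}

\subsection{The overlap of Gaussians}\label{sub:overlap}

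The chords from a point of a self-contracted sequence to the later points
form an acute set; this is the starting point of \cite{MP,DDDL}. They are
in fact acute with a margin. We spend the margin on three auxiliary
dimensions, and in exchange we can use a potential that stays between $0$
and $1$ in every dimension.

For $0\le i<M$, $g\in\R^n$ and $r>0$, let
\[
  m_i(g,r)=\min_{k>i}\Bigl\{\ip g{x_k-x_i}-\frac r2\abs{x_k-x_i}^2\Bigr\}\,,
\]
and let $m_i^+$ be its positive part.

\begin{lemma}\label{lem:overlap}
  For every $r>0$, we have $\sum_i\EE\,m_i^+(G,r)\le1/r$.
\end{lemma}

\begin{proof}
  Let $\varphi$ be the density of $G$, and put
  \[
    \Omega_i=\int_{\R^n}\min_{k\ge i}\varphi(z-rx_k)\dd z\in[0,1]\,.
  \]
  At $z=rx_i+g$ we have
  $\min_{k>i}\varphi(z-rx_k)=\varphi(g)\exp(r\,m_i(g,r))$. Therefore
  \[
    \Omega_{i+1}-\Omega_i=\EE\bigl(\exp(r\,m_i(G,r))-1\bigr)^+
    \ge r\,\EE\,m_i^+(G,r)\,,
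  \]
  and it remains to sum over $i$.
\end{proof}

\begin{lemma}\label{lem:lift}
  Let $Y$ be a standard Gaussian vector in $\R^2$, independent of $G$.
  Then
  \[
    \abs{\Delta_{i+1}}\le2^{n+5}\sqrt{2/\pi}\;\EE\,m_i^+(G,\abs Y)\,.
  \]
\end{lemma}

\begin{proof}
  Assume that $\delta:=\abs{\Delta_{i+1}}>0$, and put $a_k=x_k-x_i$ for
  $k>i$. For $i<j\le k$, condition \eqref{eq:sc} reads
  $\abs{a_k-a_j}\le\abs{a_k}$, that is,
  $\ip{a_j}{a_k}\ge\half\abs{a_j}^2$. The case $j=i+1$ shows that
  $\delta/2\le\abs{a_k}\le1$ for all $k>i$. Consider in $\R^{n+3}$ the
  vectors
  \[
    \bigl(a_k,\ \half\abs{a_k}^2\omega,\ \pm\tfrac14\delta\bigr)\,,
    \qquad k>i\,,\quad\omega\in\R^2,\ \abs\omega=1\,.
  \]
  They form an acute set, since for $j\le k$ the inner products are at
  least
  \[
    \half\abs{a_j}^2-\tfrac14\abs{a_j}^2\abs{a_k}^2-\tfrac1{16}\delta^2
    \ge\tfrac14\abs{a_j}^2-\tfrac1{16}\delta^2\ge0\,.
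  \]
  A point $(g,y,z)$ has nonnegative inner product with all of them
  exactly when $\frac14\delta\abs z\le m_i(g,\abs y)$. Let $Z$ be a
  standard normal variable independent of $(G,Y)$. The density of
  $\abs Z$ is at most $\sqrt{2/\pi}$, so Proposition~\ref{prop:acute}
  yields
  \[
    2^{-n-3}\le\PP\Bigl(\abs Z\le\frac4\delta\,m_i(G,\abs Y)\Bigr)
    \le\sqrt{\frac2\pi}\;\frac4\delta\;\EE\,m_i^+(G,\abs Y)\,.\qedhere
  \]
\end{proof}

\subsection{End of the proof}

\begin{proof}[Proof of Theorem~\ref{thm:increments}]
  After Section~\ref{sub:gram}, only the second bound in
  \eqref{eq:strong} is left. Apply Lemma~\ref{lem:lift}, and then
  Lemma~\ref{lem:overlap} conditionally on $Y$. Since
  $\EE\abs Y^{-1}=\sqrt{\pi/2}$, we find
  \[
    \sum_{k=1}^M\abs{\Delta_k}\le2^{n+5}\sqrt{2/\pi}\;\EE\abs Y^{-1}
    =2^{n+5}\,.\qedhere
  \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
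  (a) The upper bound follows from \eqref{eq:strong}. Let $L_n$ be the
  supremum of the ratio of length to diameter over the strict curves in
  $\R^n$. Then $L_1=1$, and Proposition~\ref{prop:double} gives
  $L_{n+1}\ge2L_n$. By Proposition~\ref{prop:realize},
  $\TT_n(0)\ge L_n\ge2^{n-1}$.

  For the monotonicity it remains to show that $\TT_n(0)\le L_n$. Let $w$
  be a nonconstant trajectory of $E$. Mollifying $E$ and adding a small
  multiple of $\abs w^2$, we get smooth strongly convex functions $E_k$
  with $\nabla E_k\to\nabla E$ locally uniformly. Their trajectories
  $w_k$ from $w(0)$ satisfy
  \[
    \abs{w_k(t)-w(t)}\le\int_0^t\abs{\nabla E_k(w)-\nabla E(w)}\,,
  \]
  because $\nabla E_k$ is monotone. So $w_k\to w$ uniformly on bounded
  time intervals. On such intervals $w_k$ is strict for large $k$, by
  \eqref{eq:approach}. We conclude because length is lower
  semicontinuous, and diameter is continuous, under uniform convergence.

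  (b) Let $w$ have diameter at most $1$. Starting from $t_0=0$, let $t_i$
  be the first time after $t_{i-1}$ at which $w$ is at distance $\eps/2$
  from $w(t_{i-1})$. If $t_N$ exists, then $N\eps/2\le\sqrt{2nN}$ by
  \eqref{eq:strong}, so the process stops at some $N\le8n/\eps^2$. Let
  $z$ run along the segment from $w(t_{i-1})$ to $w(t_i)$ during
  $[t_{i-1},t_i]$, and rest after $t_N$. Then $\abs{z-w}\le\eps$, and the
  length of $z$ is $N\eps/2\le4n/\eps$.

  For the lower bound, choose $K$ so that $1/(336K)=9\eps^2$. Let $q$ be
  the largest integer for which the curve of
  Proposition~\ref{prop:helix} fits in $\R^n$. If the constant $c$ is
  small enough, then $K\ge2$, $q\ge1$, and $q$ is at least a universal
  multiple of $n/\log^3(1/\eps)$. The curve makes $\lfloor qK/2\rfloor$
  consecutive steps of size at least $3\eps$. A curve within $\eps$ of it
  moves by at least $\eps$ during each of these steps, so
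  $T_\eps\ge\eps\lfloor qK/2\rfloor$. This is at least a universal
  multiple of $q/\eps$, and Proposition~\ref{prop:realize} supplies the
  risk.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:jumps}
  and~\ref{cor:variation}]
  If there are $N$ jumps of size at least $\delta$, then
  $N\delta\le\sqrt{2N}\,D$ by \eqref{eq:weak}. For sharpness, use
  Propositions~\ref{prop:helix}(b) and~\ref{prop:realize} with
  $336K=\delta^{-2}$.

  By \eqref{eq:strong}, the $k$th largest of the $\abs{d_i}$ is at most
  $\min\{1,\sqrt{2n/k}\}$. For $p>2$ this gives
  \[
    \sum\abs{d_i}^p\le2n+\int_{2n}^\infty(2n/x)^{p/2}\dd x
    =\frac{2p}{p-2}\,n\,.
  \]
  For $n\ge3$, take $\alpha$ as in \eqref{eq:arcs} with $q=n-2$. The
  curve $\half(\alpha(t),t/q)$ is strict, has diameter at most $1$, and
  makes $n-2$ steps of size at least $1/\sqrt2$. For $n\le2$ a segment is
  enough. Finally, for $p<2$ and large $n$,
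  Proposition~\ref{prop:helix}(a) applies with $q=1$ and with $\log K$ a
  small universal multiple of $n^{1/3}$. It gives
  $V_p(n)\ge\lfloor K/2\rfloor(336K)^{-p/2}$.
\end{proof}

\section{Consistency with the cycloid schedule and the mean width}
\label{sec:consistency}

The optimal schedule of \cite{BGMZ} arrives at time
$T^*=\lambda^{1/3}(\pi^2e_0)^{1/3}$, where $\lambda$ is the weight of
their penalty. Theorem~\ref{thm:main} says what this dimension-free time
costs. On a convex trajectory of diameter $D$, the mean speed of the
weights under \eqref{eq:dynamics} is at most $2^{n+5}D/T^*$. It can come
arbitrarily close to $2^{n-1}D/T^*$, even when the minimum is
nondegenerate, because multiplying $E$ by a constant adjusts $e_0$
without changing the path. However, this motion takes place at very small
scales. By part (b), an error of $\eps D$ reduces the necessary distance
to at most $4nD/\eps$.

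\begin{remark}[mean width]
  Let $W(w)=\EE\max_t\ip G{w(t)}$, which is proportional to the mean
  width used in \cite{MP}. The proof of Theorem~\ref{thm:main}(b) covers
  a trajectory of diameter $1$ by $1+2n/\delta^2$ balls of radius
  $\delta$. Dudley's entropy bound then gives
  $W=O(\sqrt{\log(2n)})$, and the curve \eqref{eq:arcs} shows that this
  order is attained. On the other hand, the curves obtained by iterating
  Proposition~\ref{prop:double} stay close to a segment, so an inequality
  $\operatorname{length}\le C_nW$ forces $C_n$ to be at least of order
  $2^n$. Bounding the length by the mean width, and the mean width by the
  diameter, therefore gives at best $2^n\sqrt{\log n}$. This is why
  Section~\ref{sub:overlap} uses a different potential.
\end{remark}

\begin{remark}[algorithms]
  Gradient descent with steps $h_i\le1/L$ on a convex risk with
  $L$-Lipschitz gradient, and the proximal point method with arbitrary
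  steps, both decrease $E$ and satisfy
  \[
    \abs{w_{i+1}-z}^2\le\abs{w_i-z}^2-2h_i\bigl(E(w_{i+1})-E(z)\bigr)
    \qquad\hbox{for all }z\,.
  \]
  Their iterates are therefore self-contracted; see \cite{BD} for further
  examples. Theorem~\ref{thm:increments} applies to them as it stands. In
  particular, a run of diameter $D$ in $\R^n$ contains at most
  $2nD^2/\delta^2$ nonoverlapping stretches over which the weights move
  by $\delta$ or more, whatever the condition number and the number of
  iterations.
\end{remark}

\begin{remark}
  Theorem~\ref{thm:main} leaves open the value of
  $\lim\TT_n(0)/2^n\in[\half,32]$, the correct power of the logarithm in
  (b), and the transition between the two regimes when $\log(1/\eps)$
  exceeds a multiple of $n^{1/3}$. Also, the short curve in (b) is built
  from the trajectory itself. We do not claim that it can be found with
  polynomially many gradient evaluations.
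\end{remark}

\begin{thebibliography}{99}

\bibitem{Baillon} J.-B. Baillon, \emph{Un exemple concernant le
  comportement asymptotique de la solution du probl\`eme
  $du/dt+\partial\varphi(u)\ni0$}, J. Funct. Anal. \textbf{28} (1978),
  369--376.

\bibitem{BGMZ} A. Betti, M. Gori, S. Melacci, and J. Zhao,
  \emph{Least-time gradient flow}, arXiv:2610.01426.

\bibitem{Bez} K. Bezdek, \emph{Illuminating spindle convex bodies and
  minimizing the volume of spherical sets of constant width},
  arXiv:1102.1194.

\bibitem{BD} A. B\"ohm and A. Daniilidis, \emph{Ubiquitous algorithms in
  convex optimization generate self-contracted sequences}, J. Convex
  Anal. \textbf{29} (2022), 119--128.

\bibitem{Bruck} R. E. Bruck, \emph{Asymptotic convergence of nonlinear
  contraction semigroups in Hilbert space}, J. Funct. Anal. \textbf{18}
  (1975), 15--26.

\bibitem{Bub} S. Bubeck, informal online account (2026) of unpublished
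  work with O. Angel, T. Merch\'an and F. Nazarov, and of related
  AI-generated proofs. Quoted from memory; not used in the proofs.

\bibitem{DDDL} A. Daniilidis, G. David, E. Durand-Cartagena, and
  A. Lemenant, \emph{Rectifiability of self-contracted curves in the
  Euclidean space and applications}, J. Geom. Anal. \textbf{25} (2015),
  1211--1239.

\bibitem{DLS} A. Daniilidis, O. Ley, and S. Sabourau, \emph{Asymptotic
  behaviour of self-contracted planar curves and gradient orbits of
  convex functions}, J. Math. Pures Appl. \textbf{94} (2010), 183--199.

\bibitem{DL} E. Durand-Cartagena and A. Lemenant, \emph{Self-contracted
  curves are gradient flows of convex functions}, arXiv:1802.07542.

\bibitem{Ghomi} M. Ghomi, \emph{The problem of optimal smoothing for
  convex functions}, Proc. Amer. Math. Soc. \textbf{130} (2002),
  2255--2259.

\bibitem{GBR} C. Gupta, S. Balakrishnan, and A. Ramdas, \emph{Path length
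  bounds for gradient descent and flow}, J. Mach. Learn. Res. \textbf{22}
  (2021).

\bibitem{HPS} A. Hall, A. Prymak, and C. Sujsuntinukul, \emph{Exponential
  bounds for the spherical Blaschke--Lebesgue problem}, arXiv:2606.30960.

\bibitem{Lep} D. L\'epingle, \emph{La variation d'ordre $p$ des
  semi-martingales}, Z. Wahrsch. Verw. Gebiete \textbf{36} (1976),
  295--316.

\bibitem{LMV} M. Longinetti, P. Manselli, and A. Venturi, \emph{On
  variational problems related to steepest descent curves and self dual
  convex sets on the sphere}, arXiv:1309.0976.

\bibitem{MP} P. Manselli and C. Pucci, \emph{Maximum length of steepest
  descent curves for quasi-convex functions}, Geom. Dedicata \textbf{38}
  (1991), 211--227.

\bibitem{NS} J. von Neumann and I. J. Schoenberg, \emph{Fourier integrals
  and metric geometry}, Trans. Amer. Math. Soc. \textbf{50} (1941),
  226--251.

\end{thebibliography}

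\end{document}
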